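# The Effective Sample Size of a Comparison Graph for Ranking: Few Reference Items Suffice in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A ranking function is often learned from preferences between only some pairs of the sampled items. These pairs form a graph, and one would like to know how many independent comparisons the graph is worth. We answer this question for every graph $G$, allowing noisy and non-transitive preferences. For classes of ranking functions of dimension $d$, the worst-case minimax excess error is $\varepsilon=\min\{1,\sqrt{d/n_d(G)}\}$, up to a factor polylogarithmic in $1/\varepsilon$. Here $n_d(G)$ is the value of an explicit least squares problem. It can be $d$ times the matching number, which governs earlier bounds. In particular, if each of $m$ items is compared with one of $k$ reference items, the optimal excess error is about $\sqrt{d/m}+1/\sqrt k$. The number of references needed therefore does not depend on the dimension. On such graphs weighted empirical risk minimization can fail, and general classification of pairs can be impossible.

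**Keywords:** ranking, generalization bounds, comparison graphs, effective sample size, minimax rates

## 1. Introduction

A basic result of learning theory says that $n$ independent examples allow a class of dimension $d$ to be learned with excess error of order $\sqrt{d/n}$, and no better. In ranking, the independent objects are items, while the supervision concerns pairs of items. Two comparisons that share an item are dependent, so it is not clear what should take the place of $n$.

The answer must depend on which pairs are compared. An instructive case is the design in which many items are compared with a few reference items. It produces many comparisons, but only a few of them are mutually independent. In this paper we determine the value of this design and of every other fixed design.

### 1.1 Previous Results

When all pairs are compared, the empirical ranking error is a U-statistic, and its minimizers were analyzed by Clémençon et al. (2008). Agarwal and Niyogi (2009) proved bounds for stable ranking algorithms, including the case where only a set $E$ of pairs among $m$ items is compared. They suggested that the effective sample size in ranking is proportional to $|E|/m$. They also asked about preferences that are random given the two items.

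Bounds based on coloring the dependencies between pairs (Usunier et al., 2005; Ralaivola et al., 2010; London et al., 2013) give an effective sample size of $|E|$ divided by the maximum degree. Wang et al. (2017) improved this to the fractional matching number by weighting the pairs. Papa et al. (2016) and Wang et al. (2018) obtained faster rates, on complete and general graphs respectively, when the class nearly contains the Bayes rule.

All these sample sizes are at most a constant times the matching number $\nu(G)$, the largest number of vertex-disjoint comparisons. For a class of dimension $d$, they give no guarantee unless there are at least of order $d$ reference items.

### 1.2 Our Results

We define a number $n_d(G)$ and prove upper and lower bounds showing that it is the effective sample size for ranking (Theorems 5 and 6). The bounds hold for every graph and every $d$, and differ by a factor of order $\ln^{5/2}(e/\varepsilon)$. The lower bound holds already for linear ranking functions and deterministic preferences.

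The effective sample size depends on the dimension as well as the graph: one item can contribute $d$ comparisons at full value. Learning is possible exactly when the graph contains vertex-disjoint stars, each with at most $d$ edges, whose total size is much larger than $d$ (Corollary 11). This is a property of ranking by scores. It fails for general classifiers of pairs (Proposition 14).

The upper bound needs a new estimate of the ranking error. We write the error in terms of an antisymmetric bilinear form. In a metric determined by the unknown preferences, every class of bounded functions has covers whose size does not depend on $d$. We learn these covers from part of the graph. Antisymmetry then lets us arrange that, at each scale, only members of the corresponding covers are evaluated at the reference items. Both steps use the value of a game in which two players reweight the items.

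Section 2 describes the problem and Section 3 defines $n_d(G)$. Section 4 proves the bounds and Section 5 applies them. Section 6 compares them with related work, and Section 7 lists open questions.

## 2. The Ranking Problem

An item is a pair $Z=(X,Y)$ drawn from a distribution $\mathcal D$. The instance $X\in\mathcal X$ is observed and the attribute $Y$ is hidden. Comparing items $z,z'$ produces a preference $r\in[-1,1]$ with distribution $Q(z,z')$, where $Q(z',z)$ is the distribution of $-r$. Nothing else is assumed about $(\mathcal D,Q)$.

Let $G=(V,E)$ be a finite simple graph with at least one edge. Independent items $Z_v\sim\mathcal D$ are placed at its vertices. Given the items, each edge independently receives a preference $r_{uv}=-r_{vu}$ drawn from $Q(Z_u,Z_v)$. The training sample $S$ consists of $G$, the instances $X_v$ and the preferences $r_{uv}$.

This covers three kinds of preferences considered by Agarwal and Niyogi (2009): label differences $r=Y-Y'$, truth functions $r=r^*(X,X')$, and preferences that are random given the instances. An edge set drawn independently of the items is handled by conditioning on it.

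The *expected ranking error* of $f:\mathcal X\to\mathbb R$ is

$$R(f)=\mathbf E\Big[|r|\Big(\mathbf I_{\{r(f(X)-f(X'))<0\}}+\tfrac12\mathbf I_{\{f(X)=f(X')\}}\Big)\Big],$$

where $r$ compares two fresh independent items $Z,Z'$. Let $W(z,z')$ be the mean of $Q(z,z')$. The loss equals $\frac12\big(|r|-r\,\mathrm{sgn}(f(X)-f(X'))\big)$ and $W$ is antisymmetric, so

$$R(f)=\tfrac12\mathbf E|r|-\mathbf E\big[W(Z,Z')\,\mathbf I_{\{f(X)>f(X')\}}\big].\tag{1}$$

**Definition 1 (Dimension)** *The dimension of a class $\mathcal F$ of ranking functions is the VC dimension of the sets $C_f=\{(x,x'):f(x)>f(x')\}$, $f\in\mathcal F$.*

For example, the linear functions on $\mathbb R^d$ have dimension $d$.

**Definition 2 (Minimax excess error)** *Let*

$$\mathcal M(G,\mathcal F)=\inf_{\mathcal A}\ \sup_{\mathcal D,Q}\Big(\mathbf E R(f_S)-\inf_{f\in\mathcal F}R(f)\Big),$$

*where $f_S$ is the output of the algorithm $\mathcal A$. The algorithm may be randomized, and $f_S$ need not lie in $\mathcal F$.*

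Throughout, $d\ge1$ is an integer, and $\lesssim$ and $\asymp$ hide absolute constants. Norms of finite arrays are Euclidean. All functions and suprema are assumed measurable.

## 3. Effective Sample Size of a Comparison Graph

Each edge $\{u,v\}$ gives two *arcs*, $(u,v)$ and $(v,u)$.

**Definition 3 (Effective sample size)** *Let*

$$n_d(G)=\min_{p,q\in\mathbb R^V}\Big\{\sum_up_u^2+d\sum_vq_v^2+\sum_{\text{arcs }(u,v)}(1-p_u-q_v)^2\Big\},$$

*and let $\varepsilon_d(G)=\min\{1,\sqrt{d/n_d(G)}\}$.*

Taking $p=1$ and $q=0$ shows that $n_d(G)\le|V|$.

The definition has an electrical interpretation. Make a left and a right copy of each vertex. Join a source to every left copy by a unit resistance. For each arc $(u,v)$, join the left copy of $u$ to the right copy of $v$ by a unit resistance. Join every right copy to a sink by a resistance $1/d$. With potentials $1-p_u$ on the left and $q_v$ on the right, Dirichlet's principle says that $n_d(G)$ is the conductance from source to sink.

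A *unit flow* is an array $w$ of real numbers, possibly negative, that is indexed by the arcs and sums to one. Write $o_u=\sum_vw_{uv}$ and $c_v=\sum_uw_{uv}$. Thomson's principle (Lyons and Peres, 2016, Chapter 2) gives

$$\frac1{n_d(G)}=\min_w\ \mathcal E(w),\qquad \mathcal E(w)=\|w\|^2+\|o\|^2+\frac{\|c\|^2}{d},\tag{2}$$

where the minimum is over unit flows.

Let $s_d(G)$ be the largest number of edges in a union of vertex-disjoint stars of $G$, each having at most $d$ edges. Thus $s_d(G)\ge s_1(G)=\nu(G)$.

**Proposition 4** *With $s=s_d(G)$, we have $s/3\le n_d(G)\le4s(1+s/d)$. If every subgraph of $G$ has average degree at most $b$, then $n_d(G)\le4(1+b)s$.*

The proof is in Appendix A. In particular, $n_d(G)\asymp s_d(G)$ for forests and planar graphs.

## 4. Generalization Bounds for Ranking on a Graph

The following two theorems are our main results. In both, $\varepsilon=\varepsilon_d(G)$.

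**Theorem 5** *Let $G$ be any graph and let $\mathcal F$ have dimension at most $d$. There is an estimate $\widetilde R(f;S)$ such that, for all $(\mathcal D,Q)$,*

$$\mathbf E\sup_{f\in\mathcal F}\big|\widetilde R(f;S)-R(f)\big|\ \lesssim\ \varepsilon\ln^{5/2}(e/\varepsilon).$$

*Minimizing $\widetilde R$ over $\mathcal F$ therefore gives $\mathcal M(G,\mathcal F)\lesssim\varepsilon\ln^{5/2}(e/\varepsilon)$.*

**Theorem 6** *Let $G$ be any graph and let $\mathcal F$ be the linear functions on $\mathbb R^d$. Then $\mathcal M(G,\mathcal F)\ge\varepsilon/144$. This holds even if the preferences are required to come from a truth function.*

We prove Theorem 5 in Sections 4.1–4.3 and Theorem 6 in Section 4.4. Write $n=n_d(G)$.

### 4.1 A Reweighting Game

We first divide the graph into three independent parts. The division depends only on $G$ and $d$.

**Lemma 7** *Suppose $n\ge1000d$, and put $\rho=10400/n$. There are disjoint vertex sets $V_0,U_1,V_1,U_2,V_2$ with $|V_0|\ge n/10$, a number $0<t\le d\rho$, and unit flows $w^k$ supported on the arcs from $U_k$ to $V_k$ $(k=1,2)$, such that:*

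1. *both flows satisfy $\|w\|^2+\|o\|^2\le\rho$ and $0\le c_v\le d\rho$;*
2. *the first has $c_v\ge t$ for all $v\in V_1$;*
3. *the second has $c_v\le2t$ for all $v\in V_2$.*

The proof is in Appendix B. Fix these objects and a number $D\ge d$, and put

$$\alpha=\sqrt{D\rho},\qquad\lambda=\alpha/\rho=D/\alpha .$$

For $\kappa>0$, the Huber function is

$$h_\kappa(x)=\max_{|s|\le1}\Big(sx-\frac{s^2}{2\kappa}\Big)=\int_0^{|x|}\min\{\kappa y,1\}\,dy.$$

It is even, convex and 1-Lipschitz in $x$, and nondecreasing in $\kappa$. For $c>0$,

$$|x|-\frac1{2\kappa}\le h_\kappa(x)\le\min\Big\{|x|,\frac{\kappa x^2}2\Big\},\qquad h_\kappa(cx)=c\,h_{c\kappa}(x),\qquad h_{2\kappa}\le2h_\kappa.\tag{3}$$

For bounded functions $a,b$ on $\mathcal X$, define

$$\theta(a,b)=\mathbf E[a(X)W(Z,Z')b(X')],\qquad g_a(z')=\mathbf E[a(X)W(Z,z')],\qquad H_\kappa(a)=\mathbf E\,h_\kappa(g_a(Z')).$$

Note that $\theta(a,b)=-\theta(b,a)$.

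The sum $\sum w_{uv}r_{uv}a(X_u)b(X_v)$ is unbiased for $\theta(a,b)$, but it need not be accurate for many pairs $(a,b)$ at once. We therefore let two opposing players perturb the vertex values at a quadratic cost.

Let $0<\kappa\le\lambda t$. Put $\mu_v=\kappa/c_v$ for the first flow and $\mu_v=\kappa/(2t)$ for the second. For $k=1,2$, define

$$\Gamma^k_\kappa(a,b)=\min_{\delta}\max_{\eta}\Big\{\sum_{u,v}w^k_{uv}r_{uv}\big(a(X_u)+5\delta_u\big)\big(b(X_v)+5\eta_v\big)+\sum_u\frac{5\delta_u^2}{2\lambda}-\sum_v\frac{5\eta_v^2}{2\mu_v}\Big\},$$

where $\delta\in[-1,1]^{U_k}$ and $\eta\in[-1,1]^{V_k}$. This value is a function of the sample on $U_k\cup V_k$.

**Lemma 8** *Let $A,B$ be fixed finite sets of functions $\mathcal X\to[-1,1]$. Suppose both contain $0$ and $\ln|A|,\ln|B|\le2D$. Let $0<\kappa\le\lambda t$.*

*(i) There is a random variable $\Delta\ge0$ with $\mathbf E\Delta\lesssim\alpha$ such that, for all $a\in A$,*

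$$H_\kappa(a)-\Delta\le\Gamma^1_\kappa(a,0)\le14H_\kappa(a)+\Delta.$$

*(ii) There is a random variable $\Delta\ge0$ with $\mathbf E\Delta\lesssim\alpha+(t/\kappa)\ln|B|$ such that, for all $a\in A$ and $b\in B$,*

$$|\Gamma^2_\kappa(a,b)-\theta(a,b)|\le14H_\kappa(a)+\Delta.$$

The proof is in Appendix D. Part (i) measures the size of the unknown function $g_a$. Part (ii) estimates $\theta(a,b)$, and it allows a larger set $B$ when $g_a$ is smaller.

### 4.2 Estimating the Bilinear Form

The next lemma explains why few references suffice. Its bound does not involve the size of $A$.

**Lemma 9** *Let $A$ be a finite set of functions $\mathcal X\to[-1,1]$, and let $j\ge1$. There is a map $T:A\to A$ with $\ln|T(A)|\le2^j$ and $\|g_a-g_{Ta}\|^2_{L^2(\mathcal D)}\lesssim2^{-j}$ for all $a\in A$.*

**Proof** Let $\mathbf g$ be a standard Gaussian vector in the span of the $g_a$ in $L^2(\mathcal D)$. Then

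$$\mathbf E\max_a\langle\mathbf g,g_a\rangle=\mathbf E\max_a\mathbf E_Z\big[a(X)\langle\mathbf g,W(Z,\cdot)\rangle\big]\le\mathbf E\,|\langle\mathbf g,W(Z,\cdot)\rangle|\le1.$$

Sudakov's inequality (Ledoux and Talagrand, 1991) states that if $N$ of the vectors $g_a$ are pairwise at distance at least $x$, then $x\sqrt{\ln N}\lesssim\mathbf E\max_a\langle\mathbf g,g_a\rangle$. Take a maximal $x$-separated subset, with $x^2$ a large constant times $2^{-j}$, and map each $a$ to a nearest member. ∎

**Theorem 10** *Suppose $\alpha\le1/2$. Let $A$ be a fixed set of functions $\mathcal X\to[-1,1]$ with $0\in A$ and $\ln|A|\le D$. There is an estimate $\widetilde\theta$, using only the sample on $U_1\cup V_1\cup U_2\cup V_2$, such that*

$$\mathbf E\max_{a,b\in A}|\widetilde\theta(a,b)-\theta(a,b)|\lesssim\alpha\ln(1/\alpha).$$

**Proof** In Lemma 8, the first argument will range over $\{(a-b)/2:a,b\in A\}$. This set contains $0$ and has at most $e^{2D}$ members.

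Let $J$ be the largest $j\ge1$ with $2^j\alpha\le\min\{\lambda t,1/\alpha\}$, or $J=0$ if there is none. Then $J\le2\log_2(1/\alpha)$. Put $\kappa_j=2^j\alpha$ for $0\le j\le J$, and $\kappa_{J+1}=\lambda t$.

*Step 1: learning the covers.* For $1\le j\le J$, choose $T_j:A\to A$ to minimize

$$\max_{a\in A}\Gamma^1_{\kappa_j}\big((a-T_ja)/2,\,0\big)\qquad\text{subject to}\quad\ln|T_j(A)|\le2^j.$$

Set $T_0a=0$ and $T_{J+1}a=a$. For $0\le j\le J$, let

$$e_j=\max_aH_{\kappa_j}\big((a-T_ja)/2\big).$$

By (3), the map of Lemma 9 satisfies $H_{\kappa_j}((a-Ta)/2)\lesssim\kappa_j2^{-j}=\alpha$. Comparing $T_j$ with this map and using both inequalities in Lemma 8(i) gives $\mathbf Ee_j\lesssim\alpha$ for $j\ge1$. Also $e_0\le\alpha/8$ by (3).

*Step 2: the increments are small.* Let $a^j=(T_ja-T_{j-1}a)/2$. For $1\le j\le J$, convexity and (3) give

$$H_{\kappa_j}(a^j)\le\tfrac12H_{\kappa_j}(a-T_{j-1}a)+\tfrac12H_{\kappa_j}(a-T_ja)\le4e_{j-1}+2e_j.$$

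For $j=J+1$, we use $2\kappa_J>\min\{\lambda t,1/\alpha\}$. If $2\kappa_J>\lambda t$, then $H_{\kappa_{J+1}}(a^{J+1})\le2e_J$. Otherwise $1/(2\kappa_J)<\alpha$, and (3) gives

$$H_{\kappa_{J+1}}(a^{J+1})\le\mathbf E_{Z'}|g_{a^{J+1}}(Z')|\le e_J+\alpha.$$

Hence

$$\mathbf E\max_aH_{\kappa_j}(a^j)\lesssim\alpha\qquad(1\le j\le J+1).\tag{4}$$

*Step 3: chaining.* Telescoping $\theta(T_ja,T_jb)$ and using antisymmetry, we obtain

$$\theta(a,b)=2\sum_{j=1}^{J+1}\Big(\theta(a^j,T_jb)-\theta(b^j,T_{j-1}a)\Big).\tag{5}$$

Every term now has an increment as its first argument. Its second argument lies in

$$B_j=\{0\}\cup T_j(A)\cup T_{j-1}(A)\subseteq A.$$

Define $\widetilde\theta$ by replacing $\theta$ with $\Gamma^2_{\kappa_j}$ in the $j$th summand of (5).

The maps $T_j$ are independent of the sample on $U_2\cup V_2$, so Lemma 8(ii) applies conditionally on them. For $j\le J$,

$$(t/\kappa_j)\ln|B_j|\lesssim t/\alpha\le d\rho/\alpha\le\alpha.$$

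For $j=J+1$, the same quantity is at most $D/\lambda=\alpha$. Together with (4), this bounds the expected maximal error of each summand by a constant times $\alpha$. There are $J+1$ summands. ∎

### 4.3 Proof of Theorem 5

We may assume that $\varepsilon$ is below a small absolute constant, since otherwise $\widetilde R=0$ suffices. Then $\varepsilon=\sqrt{d/n}$ and Lemma 7 applies.

We use two facts about a class of sets of VC dimension at most $k$. First, the expected largest difference between probabilities and frequencies in $N$ independent draws is $O(\sqrt{k/N})$ (Vershynin, 2018, Section 8.3). Second, under any probability measure, the class has a subfamily of size at most $e(k+1)(2e/\varepsilon)^k$ that approximates every member to within $\varepsilon$ in measure of symmetric difference (Haussler, 1995).

*Step 1: a finite class.* The sets $C_f\triangle C_{f'}$ have VC dimension $O(d)$ by Sauer's lemma. The level sets $\{f>s\}$ and $\{f\ge s\}$, for $f\in\mathcal F$ and $s\in\mathbb R$, have VC dimension at most $2d+1$. Indeed, suppose they shattered $2d+2$ points, and group the points into $d+1$ pairs. Level sets containing exactly one point of each pair would show that the $C_f$ shatter these pairs.

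Use the instances in $V_0$ to form an empirical measure on $\mathcal X$. Group them into disjoint pairs to form one on $\mathcal X^2$. Let $\Delta_0$ be the largest difference between probability and frequency over the two families above. Then $\mathbf E\Delta_0\lesssim\varepsilon$.

Haussler's bound, applied to the empirical measure, gives $\mathcal F_0\subseteq\mathcal F$ with $\ln|\mathcal F_0|\lesssim d\ln(1/\varepsilon)$. Every $f\in\mathcal F$ has an empirically nearest $f_0\in\mathcal F_0$, and

$$\mathbf P(C_f\triangle C_{f_0})\le\varepsilon+\Delta_0.$$

*Step 2: few score values.* Let $K=\lceil1/\varepsilon\rceil$. For $f_0\in\mathcal F_0$ and $1\le k\le K$, let $s_k$ be the least $s$ for which $\{f_0\le s\}$ has frequency at least $k/K$. Put

$$\bar f_0(x)=\sum_{k=1}^K\mathrm{sgn}(f_0(x)-s_k)\in\{-K,\dots,K\}.$$

The functions $f_0$ and $\bar f_0$ compare two points in the same way, unless both $f_0$-scores lie in the same open interval of $\mathbb R\setminus\{s_1,\dots,s_K\}$. Each such interval has frequency at most $1/K$, and so has probability at most $\varepsilon+2\Delta_0$. The probability that two independent scores share an interval obeys the same bound. By (1),

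$$|R(f)-R(\bar f_0)|\le2\varepsilon+3\Delta_0.\tag{6}$$

*Step 3: reduction to bilinear forms.* Let $M=4K+1$. The discrete Fourier transform gives

$$\mathbf I_{\{k>0\}}=\sum_{|l|\le2K}\beta_le^{2\pi ilk/M}\qquad\text{for integers }|k|\le2K.$$

Here $|\beta_0|\le1$. For $l\ne0$, summing a geometric series gives $|\beta_l|\le1/(M|\sin(\pi l/M)|)\le1/(2|l|)$.

Let $A$ consist of $0$ and the functions $\cos(2\pi l\bar f_0/M)$ and $\sin(2\pi l\bar f_0/M)$, for $f_0\in\mathcal F_0$ and $|l|\le2K$. Substitute $k=\bar f_0(x)-\bar f_0(x')$ and take real parts. This expresses $\mathbf I_{\{\bar f_0(x)>\bar f_0(x')\}}$ as a known linear combination of products $a(x)b(x')$ with $a,b\in A$. The absolute values of the coefficients sum to $O(\ln(1/\varepsilon))$.

The set $A$ depends only on the instances in $V_0$. Condition on them, and apply Theorem 10 with $D$ a large constant times $d\ln(1/\varepsilon)$. Then $\alpha\asymp\varepsilon\sqrt{\ln(1/\varepsilon)}$, which is at most $1/2$ for small $\varepsilon$. We obtain estimates of the last term of (1) for all $\bar f_0$, with expected maximal error $O(\varepsilon\ln^{5/2}(1/\varepsilon))$.

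*Step 4: the constant term.* Estimate $\mathbf E|r|$ by $\sum w^1_{uv}|r_{uv}|$. Decompose each $|r_{uv}|-\mathbf E|r|$ into its conditional means given $Z_u$ and given $Z_v$, and a remainder. The vertex terms and the edge remainders are mutually orthogonal, so the variance of the estimate is at most $\|o\|^2+\|c\|^2+\|w\|^2\lesssim\varepsilon^2$.

Let $\widetilde R(f;S)$ be the resulting estimate of $R(\bar f_0)$. The uniform bound follows from (6). Since $\widetilde R(\cdot\,;S)$ takes finitely many values, it has a minimizer. The excess error of this minimizer is at most twice the uniform error. ∎

### 4.4 Proof of Theorem 6

We use Assouad's method. The hidden attributes are designed so that a change in the preferences can be mistaken for a small shift of the attributes.

*The construction.* An item has type $0$ with probability $1/2$, and each type $j\in\{1,\dots,d\}$ with probability $1/(2d)$. It also has an independent tag $\tau$, uniform on $\{1/L,2/L,\dots,1\}$. Its instance is $(\tau/2)\mathbf e_1$ for type $0$ and $(1+\tau)\mathbf e_j$ for type $j$, where the $\mathbf e_j$ are the coordinate vectors.

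Let $\phi(y)=4\cos^2(2\pi y)$ for $|y|\le1/4$, and $\phi(y)=0$ elsewhere. This is a density with mean zero. The function $\sqrt\phi$ is absolutely continuous and its derivative has squared $L^2$ norm $4\pi^2$. Therefore

$$\int\big(\sqrt{\phi(y)}-\sqrt{\phi(y-s)}\big)^2dy\le4\pi^2s^2.\tag{7}$$

Each item has hidden attributes $Y_{v,0},\dots,Y_{v,d}$, and each comparison has a noise variable $N_{uv}$. All are independent with density $\phi$. Fix $\sigma\in\{\pm1\}^d$ and $\gamma=\varepsilon/18$. If $u$ has type $j\ge1$ and $v$ has type $0$, put

$$r_{uv}=-r_{vu}=\gamma\sigma_j+Y_{u,0}+Y_{v,j}+N_{uv}\in[-1,1].\tag{8}$$

All other preferences are zero.

The linear function $f_\sigma(x)=\langle\sigma,x\rangle$ puts type $j$ above type $0$ if $\sigma_j=1$, and below it otherwise. Let $m_j(f)\in[-1,1]$ be the mean of $\mathrm{sgn}(f(X)-f(X'))$ given that $X$ has type $j$ and $X'$ has type $0$. Then

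$$R(f)-R(f_\sigma)=\frac{\gamma}{4d}\sum_{j=1}^d\big(1-\sigma_jm_j(f)\big).\tag{9}$$

*The signs are hard to detect.* Let $p,q$ attain the minimum in Definition 3. Changing $\sigma_j$ from $-1$ to $1$ has the same effect on the sample as making all of the following shifts:

- $Y_{u,0}$ by $2\gamma p_u$, for every $u$ of type $j$;
- $Y_{v,j}$ by $2\gamma q_v$, for every $v$ of type $0$;
- $N_{uv}$ by $2\gamma(1-p_u-q_v)$, for every arc from type $j$ to type $0$.

The squared Hellinger distance, normalized as in (7), is subadditive over products and does not increase when variables are hidden. Apply (7) given the instances, and average over them. The squared Hellinger distance between the two laws of $S$ is then at most

$$16\pi^2\gamma^2\Big(\frac1{2d}\sum_up_u^2+\frac12\sum_vq_v^2+\frac1{4d}\sum_{(u,v)}(1-p_u-q_v)^2\Big)\le\frac{8\pi^2\gamma^2n}{d}<\frac14.$$

Their total variation distance is thus at most $1/2$. For uniformly random $\sigma$, every algorithm therefore has $\mathbf E[\sigma_jm_j(f_S)]\le1/2$. By (9), its average excess error is at least $\gamma/8=\varepsilon/144$. This holds for every $L$.

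*Truth functions.* Now draw the attributes once for each point in the support of $X$, and the noise once for each pair of such points. Then (8) defines a random truth function $r^*$.

Consider the $|V|$ training instances and two test instances. On the event that they are distinct, the instances and their preferences have the same joint law as before. The probability of this event tends to one as $L\to\infty$, and the loss is bounded. So the average of $R(f_S)-R(f_\sigma)$ over $\sigma$, $r^*$ and $S$ is at least $\varepsilon/144-o(1)$. Taking the supremum over $L$ and $r^*$ completes the proof. ∎

## 5. Ranking with Few Reference Items

### 5.1 Graphs That Permit Learning

The logarithm in Theorem 5 involves only $\varepsilon$. We therefore get an exact criterion for learning, even when the dimension grows with the graph.

**Corollary 11** *Along any sequence of graphs $G$ and dimensions $d$, the supremum of $\mathcal M(G,\mathcal F)$ over classes of dimension at most $d$ tends to zero if and only if $s_d(G)/d\to\infty$.*

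**Proof** By Theorems 5 and 6, the supremum tends to zero exactly when $n_d(G)/d\to\infty$. Now apply Proposition 4. ∎

In the following examples there are $k$ reference items and $m\ge k$ other items. All are drawn from $\mathcal D$.

**Example 1** *Divide the $m$ items evenly among the references, and compare each with its own reference only. Then $s_d(G)\asymp\min\{m,kd\}$. Since $G$ is a forest, $n_d(G)$ has the same order. Up to the logarithmic factor, the optimal excess error is*

$$\min\Big\{1,\ \sqrt{\frac dm}+\frac1{\sqrt k}\Big\}.$$

*The matching number is $k$, so bounds based on it give only $\sqrt{d/k}$.*

**Example 2** *Compare each of the $m$ items with all $k$ references. Taking $p=q=1$ on the references and $p=q=0$ elsewhere gives $n_d(G)\le k(d+1)$. Hence $n_d(G)\asymp\min\{m,kd\}$ again. The additional comparisons do not change the order of the effective sample size.*

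**Example 3** *In Example 2, let $k\ge2$ and also compare the references with one another. Then $n_d(G)\asymp\min\{m,k(k+d)\}$.*

*The upper bound follows from the same $p,q$ and from $n_d(G)\le|V|$. For the lower bound, put weight $1/(km)$ on every arc between a reference and one of the $m$ items, and weight $-1/(k(k-1))$ on every arc between references. This unit flow has $o_v=c_v=0$ at the references, so its energy is $O(1/m+1/k^2)$. Combine this with Proposition 4.*

The last example shows that stars decide whether learning is possible, but do not by themselves determine the rate.

### 5.2 Kernel-Based Ranking

Let $\mathcal H$ be a separable reproducing kernel Hilbert space whose kernel satisfies $K(x,x)\le1$, and write $K_x=K(x,\cdot)$. For $\gamma>0$, define the margin error

$$R_\gamma(f)=\mathbf E\big[|r|\,\mathbf I_{\{\mathrm{sgn}(r)(f(X)-f(X'))\le\gamma\}}\big].$$

**Corollary 12** *Let $\Lambda>0$, $d=\lceil\Lambda^2/\gamma^2\rceil$ and $\varepsilon=\varepsilon_d(G)$. There is a randomized algorithm such that, for all $(\mathcal D,Q)$,*

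$$\mathbf ER(f_S)-\inf_{\|f\|_{\mathcal H}\le\Lambda}R_\gamma(f)\lesssim\varepsilon\ln^3(e/\varepsilon).$$

**Proof** We use random projection, as in Arriaga and Vempala (2006). Let $k=\lceil32d\ln(e/\varepsilon)\rceil$. Let $\Pi f\in\mathbb R^k$ consist of $k$ independent isonormal Gaussian processes on $\mathcal H$, evaluated at $f$ and divided by $\sqrt k$.

We have $\mathbf P(|\chi_k^2/k-1|\ge s)\le2e^{-ks^2/8}$ for $0<s<1$. Apply this with $s=1/(2\sqrt d)$ and use polarization. For fixed $x,x'$ and $\|f\|_{\mathcal H}\le\Lambda$, it follows that $\langle\Pi f,\Pi K_x-\Pi K_{x'}\rangle$ is within $\gamma$ of $f(x)-f(x')$, except with probability at most $2\varepsilon$.

Thus the class $\{x\mapsto\langle\beta,\Pi K_x\rangle:\beta\in\mathbb R^k\}$ has expected optimal error at most $R_\gamma(f)+2\varepsilon$. Its dimension is at most $k$. Since $n_d\le n_k\le(k/d)n_d$, we have $\varepsilon\le\varepsilon_k(G)\lesssim\varepsilon\sqrt{\ln(e/\varepsilon)}$. Apply Theorem 5. ∎

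## 6. Comparisons With Related Work

### 6.1 Comparison with Agarwal and Niyogi (2009)

Their bounds control the gap between the empirical and expected errors of a stable algorithm, whereas ours concern the best attainable excess error. Their proposed sample size is always a valid lower estimate of ours, since $n_d(G)\ge\nu(G)/3\ge|E|/(6|V|)$. It has the right order on complete graphs. In Example 1, however, it is less than one. That example also shows that the effective sample size cannot be a function of the graph alone.

### 6.2 Comparison with Weighted Empirical Risk Minimization

The algorithms of Wang et al. (2017, 2018) minimize an empirical error with nonnegative edge weights chosen from the graph. No sharper analysis of these algorithms could give Theorem 5.

**Proposition 13** *Let $d\ge14\nu(G)$. There are a class of dimension at most $d$ and a pair $(\mathcal D,Q)$ with the following property. For any fixed nonnegative edge weights, not all zero, every minimizer of the weighted empirical ranking error has expected excess error at least $3/64$.*

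**Proof** Let $k=2\nu(G)$, so that $G$ has a vertex cover of size $k$. Let $X$ be uniform on $[0,1]$ and let $f_0=\mathbf I_{(1/2,1]}$. Let $Y\in\{0,1\}$ equal $f_0(X)$ with probability $3/4$ given $X$, and let $r=Y-Y'$.

The class consists of $f_0$ and all functions obtained from $-f_0$ by changing at most $k$ values to $\pm2$. On $7k$ pairs it induces at most $1+(28e)^k<2^{7k}$ patterns, so its dimension is below $7k$. By (1), every member other than $f_0$ has excess error $1/4$.

Almost surely, one such member has zero loss on every edge: give each vertex of the cover the score $2$ if its label is $1$, and $-2$ otherwise. On a fixed edge of positive weight, $f_0$ ties two items with different labels with probability $3/16$. In that event $f_0$ is not a minimizer. ∎

### 6.3 Comparison with Classification of Pairs

Ranking is often treated as classification of pairs, and the VC bounds for the two problems coincide. On a comparison graph the problems can be very different.

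**Proposition 14** *Let $d\ge32\nu(G)^2$. There is a class of antisymmetric classifiers of pairs, of VC dimension at most $d$, for which every algorithm has worst-case expected error at least $1/5$, even when some member has error zero.*

**Proof** Let $X$ be uniform on $N=8\nu(G)$ points. The class of all tournaments on these points has VC dimension $\binom N2\le d$. Draw the truth function uniformly from this class, with $r^*(x,x)=0$.

Every observed comparison involves one of the at most $N/4$ points that occur on a minimum vertex cover. With probability at least $\frac34\cdot\frac58$, a test pair consists of two distinct points outside this set. Its preference is then a fair sign independent of the sample. The average error is therefore at least $15/64$. ∎

For instance, take $k$ disjoint stars with $d\ge32k^2$ edges each. Both propositions apply. Yet every class of ranking functions of dimension $d$ can be learned on this graph with excess error $O(k^{-1/2}\ln^{5/2}(ek))$.

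### 6.4 Comparison with Estimation for a Fixed Set of Items

Shah et al. (2016), Hendrickx et al. (2019) and Pananjady et al. (2020) study how the graph affects estimation of the scores or order of its own vertices. They assume a parametric or stochastically transitive model. Resistances appear in the work of Hendrickx et al., but they are resistances between vertices of $G$. Our target is a function that ranks new items under arbitrary preferences, and our network depends on $d$.

### 6.5 Comparison with Sampling Algorithms for Dense Graphs

A few random rows of a dense adjacency matrix suffice to find a nearly maximum cut (Goldreich et al., 1998; Frieze and Kannan, 1999). This is the closest precedent we know for Example 2.

Bender and Krauthgamer (2026) recently showed that $O(\varepsilon^{-2})$ sampled vertices determine the normalized maximum cut value to within $\varepsilon$, and that their rows suffice to recover a cut. Their proof combines vertex reweighting, the minimax theorem and contraction, as does the proof of Lemma 8. These algorithms may query whole rows of a finite matrix. In our setting the graph is prescribed, most items may be compared only once, and the output must generalize to unseen instances.

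## 7. Discussion

We have determined the effective sample size of an arbitrary comparison graph for ranking, up to a factor polylogarithmic in the inverse accuracy. Its dependence on the dimension has a consequence for data collection: a richer class of ranking functions needs more items, but it does not need more reference items.

Three questions remain open. The first is how much of the factor $\ln^{5/2}(e/\varepsilon)$ is necessary. When $n_d(G)\asymp\nu(G)$ none of it is, since one can train on a maximum matching.

The second is computational. Each game is a convex-concave problem, but we choose the covers and minimize $\widetilde R$ by exhaustive search. It would be useful to know whether an efficient regularized algorithm has a similar guarantee for a convex ranking loss.

The third concerns confidence. Our bounds hold in expectation, and we have not determined the optimal dependence on the failure probability.

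## Appendix A. Proof of Proposition 4

Direct the edges of an optimal union of stars toward the centers, and give each weight $1/s$. Each of the three terms of $\mathcal E(w)$ is at most $1/s$. By (2), $n_d(G)\ge s/3$.

For the upper bounds, give the network of Section 3 capacity $1$ on each source link, capacity $d$ on each sink link, and infinite capacity on the arcs. An integral maximum flow is a set of $s'$ arcs with out-degrees at most $1$ and in-degrees at most $d$. Color the vertices red or blue at random, and keep those of the $s'$ arcs that go from red to blue. They form disjoint stars with at most $d$ edges each, and their expected number is $s'/4$. Thus $s'\le4s$.

A minimum cut gives sets $V',V''$ with $|V'|+d|V''|=s'$, such that every arc $(u,v)$ has $u\in V'$ or $v\in V''$. Take $p=\mathbf I_{V'}$ and $q=\mathbf I_{V''}$. Then $n_d(G)$ is at most $s'$ plus the number of arcs from $V'$ to $V''$. This number is at most $|V'||V''|\le(s')^2/(4d)$. Under the degree assumption it is also at most $b|V'\cup V''|\le bs'$. ∎

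## Appendix B. Proof of Lemma 7

*Splitting the graph.* Let $w$ be a unit flow with $\mathcal E(w)=1/n$. Assign each vertex independently and uniformly to one of the five sets. Fix $k\in\{1,2\}$, and put

$$A_u=5\,\mathbf I_{\{u\in U_k\}},\qquad B_v=5\,\mathbf I_{\{v\in V_k\}},\qquad w'_{uv}=w_{uv}A_uB_v.$$

Each $A_u$ and $B_v$ has mean $1$ and variance $4$. Hence

$$\mathbf E\|w'\|^2=25\|w\|^2,\qquad\mathbf E\|o'\|^2=5\|o\|^2+20\|w\|^2,\qquad\mathbf E\|c'\|^2=5\|c\|^2+20\|w\|^2.$$

So $\mathbf E\,\mathcal E(w')\le65/n$, and $\mathcal E(w')>650/n$ has probability at most $1/10$. Next,

$$\sum w'_{uv}-1=\sum_uo_u(A_u-1)+\sum_vc_v(B_v-1)+\sum_{u,v}w_{uv}(A_u-1)(B_v-1).$$

In the last sum, terms belonging to different edges are orthogonal. The $L^2$ norm of the right side is therefore at most

$$2\|o\|+2\|c\|+\sqrt{32}\,\|w\|\le\sqrt{40d/n}.$$

By Chebyshev's inequality, $\sum w'_{uv}<1/2$ has probability at most $160d/n\le0.16$. Similarly, $|V_0|<|V|/10$ has probability at most $16/|V|\le0.016$, since $|V|\ge n$.

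These five failure probabilities sum to less than one. Fix an assignment for which no failure occurs. After normalization, each pair $(U_k,V_k)$ carries a unit flow of energy at most $2600/n=\rho/4$.

*Truncating the flows.* Restrict the network to the left copies of $U_k$ and the right copies of $V_k$, and take the electrical unit flow. Give the sink potential zero. The potential of the source equals the energy, which is at most $\rho/4$. All other potentials lie between these two. The current $c_v$ is $d$ times the potential of the right copy of $v$, so $0\le c_v\le d\rho/4$.

Choose a weighted median $t_k>0$ among the $c_v$, so that

$$\sum_{v:\,c_v\ge t_k}c_v\ge\tfrac12\qquad\text{and}\qquad\sum_{v:\,c_v\le t_k}c_v\ge\tfrac12.$$

Number the two networks so that $t_1\ge t_2$, and put $t=t_1$.

Each electrical flow is a nonnegative combination of paths from source to sink along which the potential decreases. Discarding some of these paths cannot increase the absolute current in any resistor.

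In the first network, keep the paths whose last vertex before the sink has $c_v\ge t_1$. All right vertices on these paths have $c_v\ge t_1$, so we may shrink $V_1$ to such vertices. In the second network, keep the paths whose last vertex before the sink has $c_v\le t_2$. In each case at least half of the flow remains. Rescaling by a factor in $[1,2]$ gives unit flows with the stated properties. ∎

## Appendix C. A Multiplier Inequality

Below, $\sigma_1,\sigma_2,\dots$ are independent uniform signs. We use the contraction inequality in the following form (Meir and Zhang, 2003). If the functions $\varphi_k$ are 1-Lipschitz, then

$$\mathbf E\sup_\tau\Big\{\sum_k\sigma_k\varphi_k(x_k(\tau))+y(\tau)\Big\}\le\mathbf E\sup_\tau\Big\{\sum_k\sigma_kx_k(\tau)+y(\tau)\Big\}.$$

The next lemma combines a version of the convex infimum-convolution inequality of Maurey (1991) with symmetrization in the presence of an offset, as in Liang et al. (2015).

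**Lemma 15** *Let $\omega_1,\dots,\omega_N$ be independent. For $\tau$ in an index set, let $\xi_k(\tau)$ be uniformly bounded functions of $\omega_k$, and let $P(\tau)\ge0$ be deterministic. Let $\Phi$ be a finite family of multipliers $a=(a_k)$, where $a_k\in[-1,1]$ is a function of $\omega_k$. Let $\lambda_k\ge\lambda_0>0$, and put $L(\tau)=\sum_kh_{\lambda_k}(\xi_k(\tau))$. Then, for $|s|\le12$,*

$$\begin{aligned}&\mathbf E\sup_{a,\tau}\Big\{\sum_k\big(a_k\xi_k-\mathbf E[a_k\xi_k]\big)-(2+s)L-(2-s)\mathbf EL-P\Big\}\\&\qquad\le\frac{2\ln|\Phi|}{\lambda_0}+\mathbf E\sup_\tau\Big\{48\sum_k\sigma_k\xi_k-P\Big\}.\end{aligned}$$

**Proof** Write $h=h_{\lambda_0}$. We first claim that, for deterministic $x_k(\tau)$ and $y(\tau)$,

$$\frac1{\lambda_0}\ln\mathbf E\exp\Big(\lambda_0\sup_\tau\Big\{\sum_k\big(\sigma_kx_k-2h(x_k)\big)+y\Big\}\Big)\le\mathbf E\sup_\tau\Big\{\sum_k\sigma_kx_k+y\Big\}.\tag{10}$$

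By approximation, we may assume that the index set is finite.

Let $N=1$. Let $F_\pm$ be the two values of the supremum on the left, attained at $\tau_\pm$. By symmetry, assume $F_+\ge F_-$. Using $\tau_+$ as a candidate for $F_-$ shows that $(F_+-F_-)/2\le x_1(\tau_+)$. Also $\ln\cosh(\lambda_0x)\le\lambda_0h(x)$, because $\tanh z\le\min\{z,1\}$ for $z\ge0$. The left side of (10) is therefore at most

$$\frac{F_++F_-}2+h(x_1(\tau_+))\le\frac{x_1(\tau_+)+y(\tau_+)}2+\frac{-x_1(\tau_-)+y(\tau_-)}2,$$

which is at most the right side.

For general $N$, apply this case to $\sigma_N$ with the other signs fixed. The functional $F\mapsto\ln\mathbf Ee^{\lambda_0F}$ is convex, so Jensen's inequality moves the resulting average over $\sigma_N$ outside it. Then apply the induction hypothesis with $y+\sigma_Nx_N$ in place of $y$. This proves (10).

Let $\mathcal R(z)=\mathbf E\sup_\tau\{z\sum_k\sigma_k\xi_k-P\}$. By contraction, it is nondecreasing for $z\ge0$. Introduce independent copies $\omega_k'$, and let $L'$ be the corresponding copy of $L$. Exchanging $\omega_k$ and $\omega_k'$ leaves $L+L'$ unchanged. Symmetrization therefore gives

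$$\begin{aligned}&\mathbf E\sup_{a,\tau}\Big\{\sum_k\big(a_k\xi_k-\mathbf E[a_k\xi_k]\big)-2L-2\mathbf EL-\frac P2\Big\}\\&\qquad\le2\,\mathbf E\sup_{a,\tau}\Big\{\sum_k\sigma_ka_k\xi_k-2L-\frac P4\Big\}\le\frac{2\ln|\Phi|}{\lambda_0}+\frac{\mathcal R(4)}2.\end{aligned}$$

For the last step, condition on the $\omega_k$ and bound the maximum over $a$ by a sum of exponentials. Apply (10) with $x_k=a_k\xi_k$, noting that $h(a_k\xi_k)\le h_{\lambda_k}(\xi_k)$. Then remove the $a_k$ by contraction.

Symmetrization and contraction also give

$$\mathbf E\sup_\tau\Big\{s(\mathbf EL-L)-\frac P2\Big\}\le\frac{\mathcal R(4|s|)}2.$$

Adding the last two displays proves the lemma. ∎

## Appendix D. Proof of Lemma 8

We treat both parts together, taking $B=\{0\}$ in part (i). Write $U,V,w,\Gamma$ for the objects belonging to the relevant flow. Let $\beta=\ln|B|/\min_v\mu_v$. This is $0$ in part (i) and $(2t/\kappa)\ln|B|$ in part (ii). In both parts, Lemma 7 gives

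$$\mu_v\le\lambda,\qquad\mu_vc_v\le\kappa,\qquad\|o\|,\|c\|\le\alpha,\qquad\lambda\rho=D/\lambda=\alpha.$$

The variables $\Delta_1,\Delta_2,\Delta_3$ below are the suprema appearing in Lemma 15. They are nonnegative because the zero function and the zero perturbation are allowed.

**Preliminary estimates.** Let $\Psi$ be a finite family of arrays $(\varphi_k(\omega_k))_k$, where the $\omega_k$ are independent. Suppose $|\varphi_k|\le F_k$ for all members. Symmetrization and the sub-Gaussian maximal inequality give

$$\mathbf E\max_{\varphi\in\Psi}\Big|\sum_k(\varphi_k-\mathbf E\varphi_k)\Big|\lesssim\Big(\ln(2|\Psi|)\sum_k\mathbf EF_k^2\Big)^{1/2}.\tag{11}$$

Next, since $|a|\le1$ and $|W|\le1$,

$$\mathbf E\max_a\sum_v\sigma_vc_vg_a(Z_v)\le\mathbf E\Big|\sum_v\sigma_vc_vW(Z,Z_v)\Big|\le\|c\|\le\alpha,\tag{12}$$

where $Z$ is a fresh item. No factor depending on $|A|$ appears here.

Finally, let $\psi_v=\sum_u\sigma_uw_{uv}r_{uv}$, so that $\mathbf E\|\psi\|^2\le\rho$. We claim that

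$$\mathbf E\sup_{b,\eta}\Big\{48\sum_v\psi_v\big(b(X_v)+5\eta_v\big)-\frac{5\|\eta\|^2}{4\lambda}\Big\}\lesssim\alpha.\tag{13}$$

The supremum over $\eta$ contributes $O(\lambda\rho)$. Given the signs and the items in $U$, the terms $\psi_vb(X_v)$ are independent. By (11), their centered sum contributes $O(\sqrt{D\rho})$. Their conditional means sum to

$$\sum_u\sigma_uo_u\,\mathbf E_{Z'}[W(Z_u,Z')b(X')],$$

which contributes at most $\|o\|$ by the argument for (12). This proves (13). The same proof applies with $(U,A,\delta)$ and $(V,B,\eta)$ interchanged.

**Upper bound on $\Gamma$.** Put

$$\xi_u=\sum_vw_{uv}r_{uv}\big(b(X_v)+5\eta_v\big),\qquad P(\eta)=\sum_v\frac{5\eta_v^2}{4\mu_v}\ge\frac{5\|\eta\|^2}{4\lambda}.$$

The game is convex in $\delta$ and concave in $\eta$, on compact convex sets. We may therefore exchange the minimum and the maximum, which gives

$$\Gamma(a,b)=\max_\eta\Big\{\sum_ua(X_u)\xi_u-5\sum_uh_\lambda(\xi_u)-2P(\eta)\Big\}.$$

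Given the items in $V$, the variables $\omega_u=(Z_u,(r_{uv})_v)$ are independent. Apply Lemma 15 conditionally, with index $(b,\eta)$, multipliers $a(X_u)$, penalty $P$ and $s=3$. By (13), $\mathbf E\Delta_1\lesssim D/\lambda+\alpha\lesssim\alpha$. Dropping the nonnegative term $\mathbf EL$, we get

$$\begin{aligned}\Gamma(a,b)&\le\Delta_1+\max_\eta\Big\{\sum_vc_vg_a(Z_v)\big(b(X_v)+5\eta_v\big)-P(\eta)\Big\}\\&\le\Delta_1+\sum_vc_vg_a(Z_v)b(X_v)+10\sum_vh_{\mu_v}\big(c_vg_a(Z_v)\big).\end{aligned}$$

The second line uses $5h_{2\mu_v}\le10h_{\mu_v}$.

Apply Lemma 15 again, now with $\omega_v=Z_v$, index $a$, variables $c_vg_a(Z_v)$, multipliers $b(X_v)$, parameters $\mu_v$, no penalty and $s=-12$. By (12), $\mathbf E\Delta_2\le2\beta+48\alpha$. Since $\sum_vc_v=1$, we obtain

$$\Gamma(a,b)\le\theta(a,b)+14\sum_v\mathbf Eh_{\mu_v}\big(c_vg_a(Z_v)\big)+\Delta_1+\Delta_2.$$

By (3) and $\mu_vc_v\le\kappa$, we have $h_{\mu_v}(c_vx)\le c_vh_\kappa(x)$. Hence

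$$\Gamma(a,b)\le\theta(a,b)+14H_\kappa(a)+\Delta_1+\Delta_2.\tag{14}$$

**Lower bound on $\Gamma$.** Put

$$\zeta_v=\sum_uw_{uv}r_{uv}\big(a(X_u)+5\delta_u\big),\qquad P'(\delta)=\frac{5\|\delta\|^2}{4\lambda}.$$

Maximizing over $\eta$ gives

$$\Gamma(a,b)=\min_\delta\Big\{\sum_vb(X_v)\zeta_v+5\sum_vh_{\mu_v}(\zeta_v)+2P'(\delta)\Big\}.$$

Let $\mathbf E'$ denote expectation given the items in $U$. Apply Lemma 15 conditionally, with $\omega_v=(Z_v,(r_{uv})_u)$, index $(a,\delta)$, multipliers $-b(X_v)$, penalty $P'$ and $s=3$. The interchanged form of (13) gives $\mathbf E\Delta_3\lesssim\beta+\alpha$, and

$$\Gamma(a,b)\ge\min_\delta\Big\{\sum_v\mathbf E'\big[b(X_v)\zeta_v+h_{\mu_v}(\zeta_v)\big]+P'(\delta)\Big\}-\Delta_3.$$

In part (i), let $\varphi_a(z)\in[-1,1]$ attain the maximum that defines $h_\kappa(g_a(z))$. In part (ii), let $\varphi_a=0$. In both cases,

$$h_{\mu_v}(\zeta_v)\ge\varphi_a(Z_v)\zeta_v-\frac{\varphi_a(Z_v)^2}{2\mu_v}.$$

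In part (i) we also have $\sum_v1/\mu_v=1/\kappa$. Define

$$k_{ab}(z)=\mathbf E\big[W(z,Z')\big(b(X')+\varphi_a(Z')\big)\big]\in[-2,2].$$

It follows that

$$\Gamma(a,b)\ge\min_\delta\Big\{\sum_uo_u\big(a(X_u)+5\delta_u\big)k_{ab}(Z_u)+P'(\delta)\Big\}-\frac{\mathbf E\varphi_a^2}{2\kappa}-\Delta_3.$$

The terms containing $\delta$ sum to at least $-20\lambda\|o\|^2\ge-20\alpha$. The remaining sum has mean $\theta(a,b)+\mathbf E[g_a\varphi_a]$. By (11), its largest absolute deviation $\Delta_4$ over $(a,b)$ satisfies $\mathbf E\Delta_4\lesssim\sqrt D\,\|o\|\le\alpha$. Therefore

$$\Gamma(a,b)\ge\theta(a,b)+\mathbf E\Big[g_a\varphi_a-\frac{\varphi_a^2}{2\kappa}\Big]-20\alpha-\Delta_3-\Delta_4.\tag{15}$$

The expectation in (15) equals $H_\kappa(a)$ in part (i) and $0$ in part (ii). Both parts now follow from (14) and (15), with $\Delta=20\alpha+\Delta_1+\Delta_2+\Delta_3+\Delta_4$. ∎
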